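# Truthful and Cost-Covering Approximation Schemes for Power Allocation under Exact AC Power Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the allocation of indivisible power demands in an electrical network when both the demands and their values are private. Losses and voltage drops couple the demands nonlinearly. We give a deterministic, incentive compatible PTAS under the exact AC power flow equations in two settings.

The first consists of radial networks of any size, with complex demands, line capacities and voltage limits. Demands and impedances lie in the first quadrant, and every voltage floor is at least $\sqrt3/2$ of the source voltage. The second consists of meshed networks of bounded treewidth with a common impedance angle. There agents bid for apparent-power ratings, and the limits concern the source capacity and voltage deviations of at most 25%.

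In both settings agents submit lists of integer bids, with demands from a public range. No limit is ever violated. The mechanism obtains a $1-\epsilon$ fraction of the optimal value net of a quadratic generation cost, and its payments always cover that cost, losses included. Both results follow from one theorem on positive quadratic systems on trees that satisfy certain regularity conditions. Without the bound on treewidth, the second problem is as hard to approximate as independent set.

## 1. Introduction

Many electrical loads are indivisible: a machine that gets half of the power it needs is useless to its owner. In an alternating current (AC) system the required power is a complex number, and equipment is rated by the magnitude of the power it carries.

Yu and Chau [1] modeled this as the *complex-demand knapsack problem* (C-KP), which asks for a most valuable set of first-quadrant demands whose sum has magnitude at most $C$. They gave an incentive compatible $(1/2-\epsilon)$-approximation and ruled out an FPTAS unless P = NP. They then asked for a PTAS, for an extension to networks with capacitated links, and for *cancellability*, meaning that the payments always cover the cost of generation.

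In a physical network, demands do not simply add. Each line loses power in proportion to its squared current. These losses load the lines upstream and lower the voltages. At a lower voltage the devices draw more current, which raises the losses again. The load on a line is therefore part of the solution of a nonlinear system, and it depends even on agents whom the line does not feed.

This creates three difficulties.

- Rounding the equations violates the limits, while tightening the limits may exclude one demand that carries all the value.
- The standard route to truthfulness requires exact optimization over a set of outcomes fixed before the demands are known.
- Welfare is value minus cost, so a tiny relative error in the cost can erase all of it.

**Related Work.** The algorithmic part of C-KP also appears in Woeginger [2]. Chau, Elbassioni and Khonji [3] gave a PTAS for it, and a truthful PTAS when the phase angles lie in $[0,\pi/2-\delta]$. These results concern a single lossless link.

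For networks, Khonji, Chau and Elbassioni [4] approximated a linearized radial model, and proved that line capacities make meshed networks inapproximable. Under the exact equations, they obtained a PTAS for a cost-minimization objective on radial networks with a *constant* number of lines [5]. Karapetyan et al. [6] gave a quasi-polynomial scheme for *path* networks with quasi-polynomially bounded data. Trees and networks of bounded treewidth are treated in [7, 8], but with violated constraints. The algorithms of [4–8] take the demands as given. We know of no earlier truthful approximation scheme under the exact equations.

We borrow several ideas. Our mechanism is maximal-in-range [9]. Treating a few agents exactly and rounding the others is the approach of Dobzinski and Nisan [10], also used in [3, 11]. Least fixed points of monotone polynomial systems are studied in [12], and power series for load flow in [13]. Our sampling argument uses the counting identity behind Clarkson's sampling lemma (see [14]), and its goal resembles quasi-uniform sampling [15]. Confining the load-flow map to a product of discs is a standard way to prove solvability [16, 17].

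**Our Results.** We consider two problems, defined in Section 2.

- The *network complex-demand knapsack problem* (NC-KP) has an arbitrary radial network, first-quadrant demands and impedances, and limits on every line and bus. Voltage floors must be at least $\sqrt3/2\approx0.866$ of the source voltage, which includes the usual 5% and 10% tolerances.
- The *meshed rating knapsack problem* (MR-KP) has a meshed network with a common impedance angle. An agent who wins a rating may draw any complex power up to that magnitude. The limits are a source capacity and voltage deviations of at most 25%.

For NC-KP, and for MR-KP with bounded treewidth, we give a deterministic PTAS that is incentive compatible, individually rational and cancellable (Theorems 5.1 and 5.2). Agents may list several alternative integer demands from a public range, and the generation cost is quadratic. The output is exactly feasible and is compared with the exact optimum. For radial networks and such costs, one mechanism thus answers the three questions above.

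Sections 3 and 4 construct the mechanism for a general class of nonlinear constraints, the *regular positive systems*. Section 5 shows that both network problems belong to this class. Section 6 shows that MR-KP is inapproximable on general networks.

## 2. Preliminaries

We write $d=d^{\rm R}+\mathbf i d^{\rm I}$. Vectors and complex numbers are compared coordinatewise.

### 2.1 The Knapsack Problems

There is a set $K$ of $n$ agents. An *allocation* $x$ gives agent $k$ a bundle $x_k$ of one or two integers from $\{0,\dots,U\}$, where $U$ is public and written in binary. A pair is read as a complex number.

The private type of agent $k$ is a finite list of nonzero bundles, called demands, each with a positive integer value. His valuation $v_k(x_k)$ is the largest value of a listed demand $d\le x_k$, or 0 if there is none. All other data, including the locations of the agents, are public and rational.

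Each problem specifies the feasible allocations and a cost $c(x)$. The objective is the *welfare*
$$W(x)=\sum_{k}v_k(x_k)-c(x),$$
whose maximum over feasible allocations is OPT.

**NC-KP.** The network is a tree rooted at the source, bus 0, whose voltage is normalized to 1. Bus $j\ne0$ is joined to its parent $\pi(j)$ by a line of complex impedance $z_j\ge0$. Let $s_j$ be the sum of the complex bundles at bus $j$. Let $S_j$ be the power arriving at $j$, let $\ell_j$ be the squared magnitude of the current that brings it, and let $1-u_j$ be the squared magnitude of the voltage at $j$. With $z_0=u_0=0$, the power flow equations are
$$S_j=s_j+\sum_{j':\,\pi(j')=j}(S_{j'}+z_{j'}\ell_{j'}),\tag{1}$$
$$u_j=u_{\pi(j)}+2(z_j^{\rm R}S_j^{\rm R}+z_j^{\rm I}S_j^{\rm I})+|z_j|^2\ell_j\qquad(j\neq0),\tag{2}$$
$$\ell_j=|S_j|^2+u_j\ell_j.\tag{3}$$
This is the branch flow model [18]. On a tree it is equivalent to the AC equations for complex voltages and currents [19].

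An allocation is feasible if (1)–(3) have a solution with
$$|S_j+z_j\ell_j|\le C_j,\qquad \ell_j\le\bar\ell_j,\qquad u_j\le\bar u_j\qquad\text{for all }j,$$
and with $S_0^{\rm R}\le C^{\rm R}$ and $S_0^{\rm I}\le C^{\rm I}$. All limits are nonnegative, and $\bar u_j\le1/4$. The cost is $\gamma_1S_0^{\rm R}+\gamma_2(S_0^{\rm R})^2$ at the cheapest such solution, where $\gamma_1,\gamma_2\ge0$. With one bus and no cost, this contains C-KP and the generalized problem GC-KP of [1].

**MR-KP.** The network is a connected graph with source bus 0 at voltage 1. All lines have nonzero impedances with the same angle $\varphi$ and rational magnitudes. Let $Y$ be the Laplacian with weights $1/|z|$, with row and column 0 deleted. For complex loads $s_j$, the voltages and load currents obey
$$V=\mathbf 1-e^{\mathbf i\varphi}Y^{-1}I,\qquad I_j=\overline{s_j/V_j}.\tag{4}$$

A bundle is now a single number, and agent $k$ may draw any complex power of magnitude at most $x_k$. An allocation is feasible if, *for every such choice of draws*, (4) has a solution with $|V_j-1|\le\bar u_j$ for all $j$ and $|\sum_jI_j|\le C$. Again $0\le\bar u_j\le1/4$ and $C\ge0$.

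The cost is $\gamma_1A+\gamma_2A^2$, where $A$ is the least source capacity under which $x$ is feasible. Thus $A$ is the worst-case apparent power drawn from the source.

### 2.2 Positive Systems

**Definition 2.1.** A *positive system of width $w$* is given on a tree $T$ with $N$ nodes and maximum degree at most 3. Each agent sits at a node of his own. Each node $\alpha$ holds a vector $y_\alpha$ of at most $w$ variables. The system has the following parts.

- Each variable has an equation $y_i=F_i(y,x)=G_i(y)+E_ix$. Here $G_i$ is a polynomial of degree at most 2, without constant term, in the variables of the same and adjacent nodes. The linear form $E_ix$ involves only the agent at the same node.
- Each node has a downward closed set $\mathcal D_\alpha\ni0$ of nonnegative vectors, described by inequalities of degree at most 2.
- The cost is given by a linear form $c_0(x)$ and a homogeneous quadratic form $q_\alpha(y_\alpha)$ for each node.

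All coefficients of $G$, $E$, $c_0$ and $q_\alpha$ are nonnegative rationals.

For a real vector $\xi\ge0$ and a number $\lambda>0$, iterate $y\leftarrow\lambda F(y,\xi)$ from $y=0$. The iterates are polynomials in $(\xi,\lambda)$ whose coefficients are nonnegative and never decrease. Their limit $y(\xi,\lambda)$ is a power series with nonnegative coefficients, possibly divergent, and each of its monomials involves some agent. If the limit is finite, it is a fixed point. By induction on the iterates,
$$\hat y\ge0\ \text{ and }\ \hat y\ge\lambda F(\hat y,\xi)\quad\Longrightarrow\quad y(\xi,\lambda)\le\hat y.\tag{5}$$
In particular $y(\xi):=y(\xi,1)$ is the least nonnegative solution of the system, if there is any.

In the knapsack problem of the system (PS-KP), $x$ is feasible if $y(x)$ is finite and $y_\alpha(x)\in\mathcal D_\alpha$ for all $\alpha$. Its cost is $c(x)=c_0(x)+\sum_\alpha q_\alpha(y_\alpha(x))$. Lowering an allocation preserves feasibility and does not raise the cost.

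For $B\subseteq K$, let $x|B$ be $x$ with the bundles outside $B$ set to zero. We abbreviate $x|\{k\}$ to $x|k$.

**Definition 2.2.** A class of positive systems is *regular* if each member comes with an integer $L\ge2$ satisfying (R1)–(R3) below. We require $L$ to be polynomially bounded in the size of the public data, and no smaller than the number of variables or the bit length of any coefficient. Put $\mu=1+1/L$.

- **(R1) Stability.** For feasible $x$, every coordinate of $y(\mu x,\mu)$ is at most $2^L$.
- **(R2) Separation.** For feasible $x$, every positive coordinate of $y(x)$ is at least $2^{-L}$. Each $c(x|k)$ is an integer or has distance at least $2^{-L}$ from all integers.
- **(R3) Solvability for few agents.** For a set $B$ of bounded size and a node $\alpha$, one can write in polynomial time a first-order formula over the reals that defines the graph of $\xi|B\mapsto y_\alpha(\xi|B)$ on the set where $y(\xi|B)$ is finite. Its degree and number of variables are bounded in terms of $|B|$ and $w$.

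First-order sentences over the reals with rational coefficients, bounded degree and a bounded number of variables can be decided in polynomial time [20].

### 2.3 Approximation and Incentive Compatibility

A PTAS returns, for every fixed rational $\epsilon\in(0,1)$ and in polynomial time, a feasible $x$ with $W(x)\ge(1-\epsilon)\mathrm{OPT}$.

A mechanism also charges payments $p_k\ge0$, and the utility of agent $k$ is his true valuation minus $p_k$. The mechanism is:

- *incentive compatible* if reporting the true list maximizes an agent's utility, whatever the others report;
- *individually rational* if truthful agents never have negative utility;
- *cancellable* if $\sum_kp_k\ge c(x)$ on every input.

## 3. Approximation Algorithm for PS-KP

### 3.1 Basic Idea

By (5), any vector $\hat y\ge F(\hat y,x)$ within the limits proves that $x$ is feasible. We look for one in which each coordinate has a short description: the *exact* value produced by a constant number of agents on their own, plus a rounded remainder for everybody else. Different nodes may single out different agents. Such descriptions can be optimized by dynamic programming on the tree.

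To pay for the rounding, we discard an $\epsilon$ fraction of the optimal solution. One cheap set of agents must create enough slack at all variables at once, and the rounding errors must not grow as they circulate through the system.

For truthfulness, the set of outcomes must not depend on the reported demands. We therefore require each description to remain valid on a small box of allocations. The algorithm can then optimize exactly over all bundles while examining only polynomially many.

### 3.2 Approximation Algorithm

The following parameters depend only on public data:
$$r=\lceil\log_2(6/\epsilon)\rceil,\qquad t=\lceil60wr/\epsilon\rceil+1,\qquad D=12L^3,$$
$$\theta=\frac{\epsilon}{12nD},\qquad\kappa=\frac{\theta}{3D},\qquad\eta=\frac{\kappa}{4nD^2},\qquad\tau=\frac{\epsilon\,2^{-L}}{4N(n+1)}.$$

Let $\nu=1+\lceil\log_2(1/\eta)\rceil$. Let $[x]$ be obtained from $x$ by keeping the leading $\nu$ binary digits of each coordinate and setting the others to zero. Then $e^{-\eta}x\le[x]\le x$.

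Let $\Phi$ consist of 0 and all numbers with at most $\nu$ significant binary digits between $\kappa2^{-2L^2}/3$ and $12nD2^L$. This set has polynomial size.

**Definition 3.1.** A *certificate* for an allocation $x$ consists of a number $\rho_i\in\Phi$ for each variable and a set $B_\alpha$ of at most $t$ agents for each node, such that:

1. For each agent $k$, the nodes $\alpha$ with $k\in B_\alpha$ form a subtree containing his own node.
2. For every real $\xi$ with $[x]\le\xi\le x$, all $y(\xi|B_\alpha)$ are finite, and the vector defined by
$$\hat y_i(\xi)=y_i(\xi|B_\alpha)+\rho_i\qquad(i\text{ a variable of }\alpha)$$
satisfies $\hat y(\xi)\ge F(\hat y(\xi),\xi)$.

The certificate is *safe* if $\hat y_\alpha(x)\in\mathcal D_\alpha$ for all $\alpha$. Its *price* is
$$c_0(x)+\sum_\alpha\big\lceil q_\alpha(\hat y_\alpha(x))\big\rceil_\tau+N\tau\,n(x).$$
Here $\lceil\cdot\rceil_\tau$ rounds up to a multiple of $\tau$, and $n(x)$ is the number of nonzero bundles.

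The *range* $\mathcal R$ is the set of allocations $x$ such that some allocation $\bar x\ge x$ has a safe certificate. Let $\hat c(x)$ be the least price of a certificate for $x$. By (5), every $x\in\mathcal R$ is feasible and has $\hat c(x)\ge c(x)$. Taking $\rho=0$ shows that $0\in\mathcal R$ and $\hat c(0)=0$.

> **Algorithm $\mathsf{Alg}[(v_k:k\in K)]$**
> 1. Using Lemma 3.3, find $x\in\mathcal R$ that maximizes $\sum_kv_k(x_k)-\hat c(x)$.
> 2. Output $x$.

### 3.3 Analysis

**Theorem 3.2.** *On every regular class of positive systems of bounded width, $\mathsf{Alg}$ is a PTAS for PS-KP.*

We use three lemmas, which are proved afterwards. The cost $c$ is a power series with nonnegative coefficients. Let
$$g(x)=c(x)-\sum_kc(x|k)$$
be the sum of its monomials that involve at least two agents.

**Lemma 3.3.** *For fixed $w$ and $\epsilon$, Step 1 can be carried out exactly in polynomial time.*

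**Lemma 3.4.** *Let $x$ be feasible and let $\omega_k\ge0$ be weights. There is $H\subseteq K$ with $\omega(H)\le\frac\epsilon2\,\omega(K)$ and $x|(K\setminus H)\in\mathcal R$.*

**Lemma 3.5.** *Every feasible $x$ has a certificate, and*
$$0\le\hat c(x)-c(x)-N\tau\,n(x)\le\frac{\epsilon}{4n}\,g(x)+N\tau.$$

*Proof of Theorem 3.2.* The output is feasible, and its welfare is at least the maximum in Step 1. That maximum is nonnegative, so we may assume $\mathrm{OPT}>0$. Let $x^*$ be optimal.

Split each monomial of $c(x^*)$ equally among the agents it involves, and let $c_k^*$ be the total share of agent $k$. Removing a set $H$ of agents saves at least $\sum_{k\in H}c_k^*$ in cost. Hence $\omega_k=v_k(x_k^*)-c_k^*$ is nonnegative, by optimality, and $\omega(K)=\mathrm{OPT}$. Lemma 3.4 gives $x'=x^*|(K\setminus H)\in\mathcal R$ with
$$W(x')\ge\mathrm{OPT}-\omega(H)\ge(1-\epsilon/2)\,\mathrm{OPT}.$$

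Each $x^*|k$ is feasible, and $\sum_kW(x^*|k)=\mathrm{OPT}+g(x^*)$. This has two consequences. First, $g(x')\le g(x^*)\le n\,\mathrm{OPT}$. Second, some $W(x^*|k)$ is positive, so $\mathrm{OPT}\ge2^{-L}$ by (R2). Lemma 3.5 now gives
$$\hat c(x')-c(x')\le\frac\epsilon4\,\mathrm{OPT}+N\tau(n+1)\le\frac\epsilon2\,\mathrm{OPT}.$$
So the maximum in Step 1 is at least $(1-\epsilon)\mathrm{OPT}$. ∎

*Proof of Lemma 3.3.* We maximize value minus price over all choices of $x\le\bar x$, a certificate for $x$, and a safe certificate for $\bar x$.

Given such a choice, let $d_k\le x_k$ be a listed demand, or zero, that attains $v_k(x_k)$. Replace $x_k$ by the coordinatewise maximum of $d_k$ and $[x_k]$, and replace $\bar x_k$ by that of $d_k$ and $[\bar x_k]$. This preserves $[x]$, $[\bar x]$, the order $x\le\bar x$ and all values. The boxes in Definition 3.1 only shrink, and $\hat y$ is monotone. So both certificates remain valid, the second remains safe, and the price does not rise.

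We may therefore assume that every bundle is the maximum of a listed demand (or zero) and a vector with $\nu$ significant digits. There are polynomially many such bundles.

Label each node $\alpha$, for each of the two certificates, with $B_\alpha$, the bundles of the agents in $B_\alpha$, and the numbers $\rho_i$ of its variables. There are polynomially many labels. Condition 1 and the consistency of the bundles amount to two local rules:

- The agent at $\alpha$, if any, belongs to $B_\alpha$.
- Every other member of $B_\alpha$ also appears, with the same bundle, at the next node on the way to his own node.

The inequality $x_k\le\bar x_k$ is checked at the node of $k$.

Condition 2 for the variables of $\alpha$, and safety at $\alpha$, involve only the labels of $\alpha$ and its neighbors. By (R3) they are first-order sentences with boundedly many variables, so we can decide them exactly. Labels with some $y_i(x|B_\alpha)>2^L$ are discarded, since by (R1) they belong to no feasible allocation. For the remaining labels, binary search computes $\lceil q_\alpha\rceil_\tau$.

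The objective is a sum of rational terms, one for each node. Dynamic programming from the leaves, with a table indexed by the labels of a node and its parent, finds the optimum. ∎

### 3.4 The Influence of an Agent

For the rest of Section 3, fix a feasible allocation $x$. We first show that our power series grow no faster near $x$ than polynomials of degree $D$.

**Lemma 3.6.** *Let $X'\subseteq X\subseteq K$ and $f(\xi,\lambda)=y_i(\xi|X,\lambda)-y_i(\xi|X',\lambda)$. Either all monomials of $f$ vanish at $x$, or both of the following hold:*

1. *$f(x,1)\ge2^{-2L^2}$.*
2. *The function $\psi(s)=\ln f(e^sx,e^s)$ satisfies $0\le\psi'(s)\le D$ for all $s\le1/D$.*

*Proof.* The series $f$ has nonnegative coefficients, so we may assume $f(x,1)>0$.

Let $\delta=y(x|X)-y(x|X')$ and $\delta_0=E(x|X-x|X')$. Let $J'$ be the Jacobian of $G$ at $y(x|X)$. By (R2), the positive entries of $J'$ are at least $2^{-2L}$. Those of $\delta_0$ are at least $2^{-L}$.

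The differences of the two sequences of iterates satisfy $\delta^{(m+1)}\le J'\delta^{(m)}+\delta_0$. Since $\delta_i>0$, we have $(J'^m\delta_0)_i>0$ for some $m$. Taking a shortest path of positive entries, we may assume $m<L$.

As $G$ is quadratic, $\delta-\delta_0$ equals the Jacobian at the midpoint of the two solutions, applied to $\delta$. That Jacobian is at least $J'/2$. Hence $\delta\ge\frac12J'\delta+\delta_0$, and
$$\delta_i\ge\big((J'/2)^m\delta_0\big)_i\ge2^{-(2L+1)(L-1)-L}\ge2^{-2L^2}.$$

The function $\psi$ is the logarithm of a sum of exponentials with nonnegative rates, so it is convex and nondecreasing. By part 1 and (R1), $\psi(\ln\mu)-\psi(0)\le3L^2$. Also $\ln\mu\ge1/(2L)$. Convexity gives $\psi'(s)\le3L^2\cdot4L=D$ for all $s\le1/(4L)$. ∎

Put $\lambda_0=e^{1/D}$, which is less than $\mu$. Scale the bundle of agent $k$ by a real factor, and let $a_k$ be the derivative of $y(x,\lambda_0)$ with respect to that factor at 1. We call the vector $a_k\ge0$ the *influence* of $k$. It is finite by (R1).

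Let $J$ be the Jacobian of $G$ at $y(x,\lambda_0)$. Differentiating the fixed point equation gives
$$a_k=\lambda_0\big(Ja_k+E(x|k)\big).\tag{6}$$

For $H\subseteq K$, write $a(H)=\sum_{k\in H}a_k$ and $\Delta(H)=y(x)-y(x|(K\setminus H))$. Thus $\Delta(H)$ is the slack gained by removing $H$. By (6), $\lambda_0Ja(H)\le a(H)$.

Given a vector $h$, we say that agent $k$ *exceeds $h$ at node $\alpha$* if $a_{ki}>h_i$ for some variable $i$ of $\alpha$.

**Lemma 3.7.**

1. *$\Delta(H)\le a(H)\le3D\,\Delta(H)$.*
2. *Let $h\ge0$ satisfy $\lambda_0Jh\le h$. If $k$ exceeds $h$ at $\alpha$, then he exceeds $h$ at every node of the path from his own node to $\alpha$.*

*Proof.* (1) Take $f$ as in Lemma 3.6, with $X=K$ and $X'=K\setminus H$. Then $\Delta(H)_i=f(x,1)$. The number $a(H)_i$ is the sum of the monomials of $f$ at $(x,\lambda_0)$, each multiplied by its degree in the bundles of $H$. This degree is at least 1, which gives the lower bound. It is also at most the total degree. So either $a(H)_i=0$, or
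$$a(H)_i\le\psi'(1/D)\,e^{\psi(1/D)}\le eD\,f(x,1).$$

(2) Let $\beta\beta'$ be an edge of $T$ with $k$ on the side of $\beta$, and suppose that $k$ does not exceed $h$ at $\beta$. Let $b$ be the positive part of $a_k-h$ on the side of $\beta'$, and zero elsewhere. It suffices to show $b=0$.

For a variable $i$ on the side of $\beta'$ we have $E_i(x|k)=0$, and row $i$ of $J$ involves only that side and $\beta$. By (6),
$$(a_k-h)_i\le\lambda_0\big(J(a_k-h)\big)_i\le\lambda_0(Jb)_i.$$
Hence $b\le\lambda_0Jb$. As $b\le a_k$, it follows that $b\le(\lambda_0J)^ma_k$ for every $m$.

Choose $\lambda_1\in(\lambda_0,\mu)$, and let $a_k'\ge a_k$ be the influence defined with $\lambda_1$ in place of $\lambda_0$. The corresponding Jacobian is at least $J$, so $\lambda_1Ja_k'\le a_k'$. Therefore $b\le(\lambda_0/\lambda_1)^ma_k'$, which tends to 0. ∎

### 3.5 Choosing the Agents to Remove

**Lemma 3.8.** *For all weights $\omega_k\ge0$ there is $H\subseteq K$ with $\omega(H)\le\frac\epsilon2\,\omega(K)$ such that, at each node, at most $t-1$ agents exceed $a(H)$.*

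*Proof.* For $Z\subseteq K$, call $k$ *$Z$-exposed at $\alpha$* if he exceeds $a(Z\setminus\{k\})$ there. For each variable, at most one member of $Z$ has more influence than all the other members together. So at most $w$ members of $Z$ are $Z$-exposed at any node.

*Sampling.* Let $\zeta=\epsilon/(6r)$ and $s=2w/\zeta$. Draw independent samples $Z_1,\dots,Z_r$, each containing each agent independently with probability $\zeta$. Let $Z$ be their union.

Fix a node $\alpha$, and let $P_k$ be the probability that $k$ is $Z_1$-exposed there. This event is independent of whether $k\in Z_1$. Counting the exposed members of $Z_1$ gives $\zeta\sum_kP_k\le w$, that is, $\sum_kP_k\le s/2$. Call $k$ *prominent* at $\alpha$ if $P_k>1/2$. At most $s$ agents are prominent at $\alpha$.

A $Z$-exposed agent is exposed for all $r$ samples, which has probability $P_k^r$. For a non-prominent agent this is at most $2^{1-r}P_k\le2^{-r}$. So the expected number of non-prominent $Z$-exposed agents is at most $2^{-r}s$.

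Call $\alpha$ *crowded* if more than $2s$ agents are $Z$-exposed there. By Markov's inequality, $\alpha$ is crowded with probability at most $2^{-r}$.

*Repairing the sample.* Root $T$ anywhere. Let $\mathrm{top}(k)$ be the first node, on the path from the node of $k$ to the root, at which $k$ is not prominent. If there is none, let it be the root. This node does not depend on the samples. Put $k$ into $H$ if one of the following holds:

- $k\in Z$;
- $k$ is $Z$-exposed but not prominent at $\mathrm{top}(k)$;
- $\mathrm{top}(k)$ is crowded.

Then $\Pr[k\in H]\le r\zeta+2\cdot2^{-r}\le\epsilon/2$. Fix an outcome with $\omega(H)\le\frac\epsilon2\,\omega(K)$.

*Counting.* Let $B$ be the set of agents who exceed $a(H)$ at a node $\alpha$, and assume $B\ne\emptyset$. Each $k\in B$ lies outside $H$ and is $Z$-exposed at $\alpha$. By Lemma 3.7(2), he is $Z$-exposed along the whole path from his node to $\alpha$. Since $k\notin H$, he is not $Z$-exposed at $\mathrm{top}(k)$ unless that node is the root. In either case $\alpha$ lies in the subtree of $\mathrm{top}(k)$.

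Let $\beta$ be the deepest of the nodes $\mathrm{top}(k)$ with $k\in B$. It is not crowded, because $B\cap H=\emptyset$. Consider any $k\in B$.

- If his node is a proper descendant of $\beta$, then he is prominent at a child of $\beta$. There are at most $3s$ such agents.
- Otherwise his path to $\alpha$ passes through $\beta$, so he is $Z$-exposed at $\beta$. There are at most $2s$ such agents.

Thus $|B|\le5s\le t-1$. ∎

### 3.6 Constructing Certificates

Minima of vectors are taken coordinatewise.

**Lemma 3.9.** *Let $\mathcal H$ be a nonempty family of subsets of $K$, and let $h=\min_{H\in\mathcal H}a(H)$. Suppose that at most $t-1$ agents exceed $h$ at each node. Then for every $X\subseteq K$, the allocation $x'=x|X$ has a certificate with*
$$\hat y(x')\le y(x')+\theta\min_{H\in\mathcal H}\Delta(H).$$

*Proof.* Since $J\ge0$, we have $\lambda_0Jh\le h$. Let $B_\alpha$ consist of the agent at $\alpha$, if any, and the agents who exceed $h$ there. Then $|B_\alpha|\le t$, and Lemma 3.7(2) gives condition 1 of Definition 3.1.

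For a variable $i$ of $\alpha$, put $R_i(\xi)=y_i(\xi)-y_i(\xi|B_\alpha)$. This series has nonnegative coefficients, and
$$R_i(x')\le\Delta(K\setminus B_\alpha)_i\le a(K\setminus B_\alpha)_i\le nh_i.$$
Let $[x']\le\xi\le x'$, so that $\xi\ge e^{-\eta}x'$. Lemma 3.6, applied to $X$ and $X\cap B_\alpha$, gives
$$R_i(x')\ge R_i(\xi)\ge e^{-\eta D}R_i(x')\ge R_i(x')-\eta Dn\,h_i.\tag{7}$$

Let $\rho_i$ be $R_i(x')+\kappa h_i/\lambda_0$, rounded up to $\nu$ significant digits. By Lemmas 3.6(1) and 3.7(1), $h_i$ is zero or lies between $2^{-2L^2}$ and $3D2^L$. Hence $\rho_i\in\Phi$. The rounding adds at most $\eta(n+1)h_i$. Moreover,
$$\eta(n+1)+\eta Dn\le2\eta Dn=\frac{\kappa}{2D}\le\kappa\Big(1-\frac1{\lambda_0}\Big).$$
Since $\hat y_i(\xi)-y_i(\xi)=\rho_i-R_i(\xi)$, inequality (7) yields
$$\kappa h/\lambda_0\le\hat y(\xi)-y(\xi)\le\kappa h.\tag{8}$$
By Lemma 3.7(1), $\kappa h\le\theta\min_H\Delta(H)$. This is the bound in the statement.

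It remains to verify condition 2. We have
$$\hat y(\xi)\le(1+\theta)y(x)\le\lambda_0y(x)\le y(x,\lambda_0),$$
where the last step holds because every monomial contains $\lambda$. So the Jacobian of $G$ is at most $J$ on the segment from $y(\xi)$ to $\hat y(\xi)$. Using both sides of (8),
$$F(\hat y(\xi),\xi)\le y(\xi)+\kappa Jh\le y(\xi)+\kappa h/\lambda_0\le\hat y(\xi).\qquad∎$$

We can now prove the two remaining lemmas of Section 3.3.

*Proof of Lemma 3.4.* Take $H$ from Lemma 3.8, and apply Lemma 3.9 with $\mathcal H=\{H\}$ and $X=K\setminus H$. The certificate satisfies $\hat y(x')\le y(x')+\Delta(H)=y(x)$, so it is safe. ∎

*Proof of Lemma 3.5.* The lower bound follows from (5).

For the upper bound, let $\mathcal H=\{K\setminus\{k\}:k\in K\}$. Then $h_i$ is the sum of all influences on variable $i$ except a largest one. So at most $w\le t-1$ agents exceed $h$ at any node. Write $y=y(x)$. Lemma 3.9 with $X=K$ gives a certificate with
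$$\hat y(x)\le y+\theta m,\qquad\text{where } m_i=y_i-\max_ky_i(x|k).$$

Consider a product $y_iy_j$ that occurs in some $q_\alpha$, possibly with $i=j$. Apart from its coefficient, it contributes
$$g_{ij}=y_iy_j-\sum_ky_i(x|k)\,y_j(x|k)$$
to $g(x)$. Since $\sum_ky_j(x|k)\le y_j$, we have $g_{ij}\ge m_iy_j$. Symmetrically, $g_{ij}\ge m_jy_i$. Hence
$$(y_i+\theta m_i)(y_j+\theta m_j)-y_iy_j\le3\theta g_{ij}.$$

Summing over all products, the quadratic part of the price exceeds that of the cost by at most $3\theta g(x)\le\frac{\epsilon}{4n}g(x)$ before rounding. Rounding adds at most $N\tau$. ∎

## 4. Incentive Compatibility and Cancellability

Let $x$ be the output of $\mathsf{Alg}$. Let $M_k$ be the maximum in Step 1 when the list of agent $k$ is replaced by the empty list. We charge the VCG payment
$$p_k=M_k-\Big(\sum_{j\ne k}v_j(x_j)-\hat c(x)\Big).$$
Computing all payments takes $n$ further runs of the algorithm.

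**Theorem 4.1.** *On every regular class of positive systems of bounded width, $\mathsf{Alg}$ with these payments is incentive compatible, individually rational and cancellable.*

*Proof.* The allocation $x$ is a candidate for $M_k$, so $p_k\ge0$.

The utility of agent $k$ is his true value plus $\sum_{j\neq k}v_j(x_j)-\hat c(x)-M_k$. His report affects none of $\mathcal R$, $\hat c$ and $M_k$. If he is truthful, $\mathsf{Alg}$ maximizes exactly this expression over $\mathcal R$, so no other report does better. The maximum is nonnegative because values are nonnegative. This proves the first two properties.

For cancellability, let $x_k\ne0$ and put $x^k=x|(K\setminus\{k\})$. The range is downward closed, so $x^k$ is a candidate for $M_k$. Since $n(x^k)=n(x)-1$ and $g(x^k)\le g(x)$, Lemma 3.5 gives
$$p_k\ge\hat c(x)-\hat c(x^k)\ge c(x)-c(x^k)-\frac{\epsilon}{4n}\,g(x).$$
The sum $\sum_k(c(x)-c(x^k))$ counts each monomial of $c(x)$ once for every agent it involves. It is therefore at least $c(x)+g(x)$. Hence $\sum_kp_k\ge c(x)$. ∎

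An agent may be awarded more than the demand he listed. If he draws less than his bundle, all limits still hold and the cost does not rise.

## 5. Mechanisms for NC-KP and MR-KP

**Theorem 5.1.** *NC-KP, on radial networks of any size with first-quadrant demands and impedances and with $\bar u_j\le1/4$, has a deterministic PTAS that is incentive compatible, individually rational and cancellable.*

**Theorem 5.2.** *The same holds for MR-KP, with a common impedance angle and $\bar u_j\le1/4$, on networks of bounded treewidth.*

By Theorems 3.2 and 4.1, it suffices to express both problems as regular positive systems of bounded width.

### 5.1 A Test for Regularity

**Lemma 5.3.** *Consider a class of positive systems in which some variables are designated as* currents. *Suppose that the equations of the other variables are linear and determine them from $x$ and the currents without cyclic dependence. The class is regular if the following hold.*

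- *(a) For feasible $x$, each current in $y(x)$ is zero or lies in $[1,3n^2U^2]$.*
- *(b) For feasible $x$, multiply all currents in $y(x)$ by $5/4$ and recompute the other variables. Then $F_i\le\frac{79}{64}\,y_i(x)$ for every current $i$.*
- *(c) Given $B\neq\emptyset$, one can find in polynomial time at most $2|B|-1$ disjoint groups of currents with the following property. Whenever $y(\xi|B)$ is finite, the currents in each group are equal and all other currents vanish.*

*Proof.* Let there be $M$ variables. Take $L\ge1000M$ to be a sufficiently large polynomial in the size of the public data. Each non-current is a linear form in $x$ and the currents, with nonnegative coefficients of polynomial bit length. So (a) gives the first half of (R2), as well as $y_i(x)\le2^{L-1}$.

For (R1), fix the currents as in (b), and compute the other variables from $y_i=\mu F_i(y,\mu x)$. They exceed their values in (b) by a factor of at most $\mu^{M+1}$. For a current $i$ we then have
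$$\mu F_i(y,\mu x)\le\mu^{2M+3}\cdot\tfrac{79}{64}\,y_i(x)\le1.01\cdot\tfrac{79}{64}\,y_i(x)\le\tfrac54\,y_i(x).$$
So (5) gives $y(\mu x,\mu)\le2y(x)$.

For (R3), introduce one unknown for each group in (c), and express all variables linearly in these unknowns and $\xi|B$. The formula states that the unknowns form a nonnegative solution of the current equations, and that every other such solution is coordinatewise at least as large.

If $|B|=1$, there is at most one unknown. At $x|k$ it is zero or a root of a nonzero rational polynomial of degree at most 2. So $c(x|k)$ has an integer minimal polynomial of degree at most 2 and polynomial bit length. Unless $c(x|k)$ is an integer, this polynomial has absolute value at least 1 at every integer. This gives the second half of (R2). ∎

### 5.2 Radial Networks

*Proof of Theorem 5.1.* By inserting lines of zero impedance, we may assume that every bus has at most two children and at most one agent. A new bus gets only the limit $u_j\le1/4$, which is implied by the existing limits.

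Bus $j$ holds the variables $S_j^{\rm R},S_j^{\rm I},u_j,\ell_j$. Equations (1)–(3) form a positive system of width 4, and we take the $\ell_j$ as currents. Every solution with all $u_j<1$ is nonnegative. The limits and the cost are monotone on nonnegative vectors, so the definitions in Sections 2.1 and 2.2 agree. The cost has the required form because
$$S_0^{\rm R}=\sum_kx_k^{\rm R}+\sum_jz_j^{\rm R}\big(|S_j|^2+u_j\ell_j\big).$$
We verify the conditions of Lemma 5.3. From (2) and (3),
$$|S_j+z_j\ell_j|^2=|S_j|^2+\ell_j(u_j-u_{\pi(j)})=(1-u_{\pi(j)})\,\ell_j.\tag{9}$$

*Condition (c).* Consider the least solution. If the subtree of $j$ carries no load, then $S_j=\ell_j=0$, and $u_j=u_{\pi(j)}$ for $j\neq0$. Otherwise $S_j\ne0$, and (3) forces $u_j<1$. So $u_j<1$ everywhere.

Group the buses by the set of agents of $B$ in their subtrees. The nonempty sets form a laminar family, so there are at most $2|B|-1$ of them. Each corresponding group is a path. For consecutive buses on it, $S_{\pi(j)}=S_j+z_j\ell_j$. Then (3) and (9) give $\ell_{\pi(j)}=\ell_j$.

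*Condition (a).* If the subtree of $j$ carries a load, then $\ell_j\ge|S_j|^2\ge1$. Let $\sigma_j$ be the sum of $|x_k|$ over the agents in this subtree. By (1), (3) and (9),
$$\sqrt{\ell_j}\le\frac{|s_j|}{\sqrt{1-u_j}}+\sum_{j':\,\pi(j')=j}\sqrt{\ell_{j'}}.$$
Since $u_j\le1/4$, induction gives $\ell_j\le\frac43\sigma_j^2\le3n^2U^2$.

*Condition (b).* Write $S_j=S_j^\circ+\Lambda_j$, where $S_j^\circ$ is the sum of the bundles in the subtree of $j$, and $\Lambda_j$ is the sum of the losses below $j$. The bundles lie in the first quadrant, so $|S_j^\circ|^2\ge\sigma_j^2/2$. We claim that
$$|\Lambda_j|^2\le\tfrac13(1-4u_j)\,\sigma_j^2.\tag{10}$$
This is clear at a leaf. Suppose that it holds at a child $j'$ of $j$. Using $0\le\Lambda_{j'}\le S_{j'}$, equation (2) and $\ell_{j'}\le\frac43\sigma_{j'}^2$, we get
$$|\Lambda_{j'}+z_{j'}\ell_{j'}|^2\le|\Lambda_{j'}|^2+\ell_{j'}(u_{j'}-u_j)\le\tfrac13(1-4u_j)\,\sigma_{j'}^2.$$
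The triangle inequality over the children gives (10) at $j$. It follows that $|\Lambda_j|^2+u_j\ell_j\le\sigma_j^2/3$.

Now multiply all currents by $5/4$. Then $S_j$ becomes $S_j+\Lambda_j/4$, and $u_j$ becomes at most $\frac54u_j$. We use the identities
$$2\,\mathrm{Re}(S_j\overline{\Lambda_j})=|S_j|^2+|\Lambda_j|^2-|S_j^\circ|^2,\qquad|S_j|^2=(1-u_j)\ell_j.$$
They show that the new right-hand side of (3) is at most
$$\begin{aligned}\big|S_j+\tfrac14\Lambda_j\big|^2+\tfrac{25}{16}u_j\ell_j&=\tfrac54\ell_j-\tfrac14\Big(|S_j^\circ|^2-\tfrac54\big(|\Lambda_j|^2+u_j\ell_j\big)\Big)\\&\le\tfrac54\ell_j-\tfrac1{48}\sigma_j^2\ \le\ \tfrac{79}{64}\ell_j.\qquad∎\end{aligned}$$

### 5.3 Meshed Networks

The matrix $Y$ is positive definite with nonpositive off-diagonal entries, so $Y^{-1}\ge0$. Let $X_j$ be the total rating at bus $j$. The quantifier over all complex draws can be removed as follows.

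**Lemma 5.4.** *An allocation is feasible for MR-KP if and only if the real system*
$$u=Y^{-1}b,\qquad b_j=X_j+u_jb_j\tag{11}$$
*has a nonnegative solution with $u\le\bar u$ and $\sum_jb_j\le C$.*

*Proof.* Suppose that such a solution exists, and let $|s_j|\le X_j$ for all $j$. On the compact convex set $\{V:|V_j-1|\le u_j\text{ for all }j\}$ we have $|I_j|\le X_j/(1-u_j)=b_j$. So the right-hand side of (4) maps this set continuously into itself. Brouwer's theorem gives a solution within the limits.

Conversely, suppose that the allocation is feasible, and choose $s_j=e^{\mathbf i\varphi}X_j$. Then (4) reads $V=\mathbf 1-Y^{-1}(X/\overline V)$, with coordinatewise division. Take a solution within the limits.

Since $|V_j-1|\le1/4$, we have $\mathrm{Re}(1/\overline{V_j})\ge4/5$. Taking real parts shows that every entry of $Y^{-1}X$ is at most $5/16$. Taking imaginary parts gives $V^{\rm I}=-Y^{-1}(XV^{\rm I}/|V|^2)$. Hence
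$$\|V^{\rm I}\|_\infty\le\tfrac5{16}\cdot\tfrac{16}9\,\|V^{\rm I}\|_\infty,$$
so $V$ is real. Now $u=\mathbf 1-V$ and $b=X/V$ form the required solution. ∎

System (11) also describes a direct current network with constant-power loads, so Theorem 5.2 covers such networks too.

*Proof of Theorem 5.2.* Compute a rooted tree decomposition of bounded width of the network without bus 0 [21]. By inserting copies and subsets of bags, arrange that:

- the maximum degree is at most 3;
- each node is the highest node of at most one bus;
- each agent has a node of his own, whose bag contains his bus.

Eliminate the buses from $Y$ in bottom-up order of their highest nodes. This gives $Y=(\mathrm{Id}-Q)\,\Gamma\,(\mathrm{Id}-Q)^{\mathsf T}$, where $\Gamma$ is positive diagonal and $Q$ is strictly lower triangular. Elimination keeps the off-diagonal entries nonpositive, so $Q\ge0$. It creates nonzero entries only within bags, so $Q_{ij}\neq0$ only if $i$ lies in the highest bag of $j$. The equation $u=Y^{-1}b$ becomes the acyclic system
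$$\phi=b+Q\phi,\qquad u=\Gamma^{-1}\phi+Q^{\mathsf T}u.$$

Place $b_j,\phi_j,u_j$ at the highest node of $j$. For each node and each bus $i$ in its bag, add three variables. One is a copy of $u_i$, passed downward. The other two are the partial sums of $\sum_jQ_{ij}\phi_j$ and of $X_i$ over the subtree, passed upward. One further variable per node accumulates $\sum_jb_j$.

The nodes containing a given bus are connected, so each equation involves only a node and its neighbors. We obtain a positive system of bounded width, with the $b_j$ as currents. By Lemma 5.4 it has the right feasible allocations, and at its least solution
$$A=\sum_jb_j=\sum_kx_k+\sum_ju_jb_j.$$
So the cost has the required form.

In the least solution, $b_j=0$ whenever $X_j=0$. This gives condition (c), with one group for each bus that has an agent of $B$. For feasible $x$ we have $X_j\le b_j\le\frac43X_j$, which gives (a). Finally,
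$$X_j+\tfrac{25}{16}u_jb_j=\big(1+\tfrac9{16}u_j\big)b_j\le\tfrac{73}{64}b_j,$$
which gives (b). ∎

## 6. Inapproximability

Known results limit how far Theorem 5.1 can be strengthened, unless P = NP. There is no FPTAS, even for one bus [1]. Demands spanning an angle greater than $\pi/2$ make C-KP inapproximable [3], and line capacities do the same for general meshed networks [4]. We add that Theorem 5.2 needs a restriction on the topology, although MR-KP has no line capacities.

**Theorem 6.1.** *For every $\epsilon>0$, it is NP-hard to approximate MR-KP on general networks within a factor $n^{1-\epsilon}$. This holds even with unit demands, unit values and no cost.*

*Proof.* Independent set on $n$ vertices is NP-hard to approximate within this factor [22]. Given a graph with adjacency matrix $P$, let $\delta=1/(20n^2)$. Create one bus and one agent for each vertex, and set
$$Y=\tfrac{25}4(\mathrm{Id}-\delta P),\qquad\bar u_j=\bar u=\tfrac15+\tfrac\delta{10},\qquad C=2n,\qquad U=1.$$
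The row sums of $Y$ are positive, so $Y$ comes from a network in which every bus is also joined to the source. We have $Y^{-1}=\frac4{25}\sum_{m\ge0}(\delta P)^m$.

The function $f(u)=u-\frac4{25(1-u)}$ vanishes at $1/5$ and has slope between $0.7$ and $1$ on $[0,1/4]$. Hence $0.07\,\delta\le f(\bar u)\le0.1\,\delta$.

Suppose that two adjacent vertices $i,j$ are served. A nonnegative solution of (11) has $b_i\ge1$ and $u_j\ge\frac4{25}(b_j+\delta b_i)$. Thus $f(u_j)\ge0.16\,\delta$, which rules out $u_j\le\bar u$.

Suppose instead that the served vertices are independent. Put $u_j=\bar u$ and $b_j=X_j/(1-\bar u)\le4/3$. At a served vertex the term $m=1$ vanishes, so
$$(Y^{-1}b)_j\le\frac4{25(1-\bar u)}+\delta^2n^2=\bar u-f(\bar u)+\frac\delta{20}\le\bar u.$$
At any other vertex, $(Y^{-1}b)_j\le\delta n\le\bar u$. By the argument of (5), system (11) has a nonnegative solution below $(u,b)$, and it respects the limits.

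So the feasible allocations are exactly the independent sets. ∎

## 7. Conclusions and Future Work

In the two settings studied here, exact AC power flow is compatible with near-optimal welfare, dominant-strategy truthfulness and full cost recovery in polynomial time. The general argument uses only nonnegative coefficients, a tree structure and the three regularity conditions, so it may apply to other networks with congestion feedback.

The degree of the running time grows with $1/\epsilon$ and with the width, and we have not tried to make the algorithm practical. Our proof does not cover operating points arbitrarily close to voltage collapse, where (R1) can fail. Nor does it cover unbalanced three-phase networks, whose equations have coefficients of both signs. Finally, we do not know whether MR-KP has an approximation scheme on planar networks.
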